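\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Mk}{\mathcal M_k}
\newcommand{\Bx}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\kur}{kur}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Existence and Breakdown of Continuation Curves\\ for Matrix Completion from a Random Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian continuation for matrix completion deforms a known rank-$k$ matrix into the data and tracks a local minimizer. Its analysis has so far rested on an unverified nondegeneracy assumption. We compute, up to a vanishing error, the probability that a solution curve exists. The $n\times n$ target has incoherent singular vectors and geometrically decaying singular values, the start has independent symmetric log-concave factors, and entries are sampled independently, on average at least $n$ times a polynomial in $k$, $\log n$, the incoherence and the inverse decay rate. The answer is an explicit function of $k$ sums of excess kurtoses, which we assume are not too close to zero. With a Gaussian start and $\pm1$ singular vectors, the curve breaks down with high probability until the number of samples is of order $n^{3/2}$. With a Laplace start, it exists with high probability for every such target, whatever the condition number. It then ends near the best rank-$k$ approximation and can be tracked by the Riemannian Newton method.
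\end{abstract}

\section{Introduction}

This work asks whether Riemannian continuation for matrix completion has a curve to follow. We begin by recalling the method. Let $\Mk$ be the manifold of real $n\times n$ matrices of rank $k$ with the Frobenius metric, and let $P_\Omega$ set the entries outside an index set $\Omega$ to zero. A matrix $A$ known on $\Omega$ is completed by minimizing $\|P_\Omega(X-A)\|_F^2$ over $\Mk$~\cite{V}. S\'eguin and Kressner~\cite{SK} embed this problem in the homotopy
\begin{equation}\label{eq:hom}
f(X,\lambda)=\tfrac12\|P_\Omega(X-B(\lambda))\|_F^2,\qquad B(\lambda)=(1-\lambda)A_0+\lambda A,
\end{equation}
where $A_0\in\Mk$ is known. Their predictor-corrector algorithm follows a \emph{solution curve}, that is, a continuous map $X:[0,1]\to\Mk$ with
\[
X(0)=A_0,\qquad \grad f(X(\lambda),\lambda)=0\quad\text{for all }\lambda\in[0,1].
\]
Their existence theorem assumes that the Riemannian Hessian is invertible on a whole region, and they point out that this is hard to check. Genericity arguments~\cite{AG,CMY} do not remove the assumption, because they yield paths that may turn back in $\lambda$.

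The difficulty is visible when all entries are observed. The minimizer is then the truncated singular value decomposition of $B(\lambda)$. For a random start, the $k$th and $(k+1)$st singular values pass through $k$ avoided crossings~\cite{NW}, each with a relative gap of order $n^{-1/2}$. If only $d$ entries per row are observed, the usual bound on the relative perturbation of the Hessian is $d^{-1/2}$, which exceeds the gap. Perturbation bounds therefore cannot decide the question.

We decide it for incoherent targets with geometrically decaying singular values, independent sampling, and random starts, under a nondegeneracy condition on fourth moments. Theorem~\ref{thm:main} gives a criterion for existence and a formula for its probability. For fixed $k$, incoherence and decay rate, it has the following consequences, where $C$ is an absolute constant.
\begin{itemize}
\item If the factors of $A_0$ are Gaussian and the singular vectors of $A$ have entries of constant modulus, the existence threshold is of order $n^{3/2}$ samples. Between $n\log^Cn$ and $o(n^{3/2})$ samples there is no solution curve, with probability tending to one.
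\item If the factors of $A_0$ are Laplace distributed, $n\log^Cn$ samples suffice for every target in the class. With probability tending to one, a curve of nondegenerate local minimizers leads from $A_0$ to a nearly best rank-$k$ approximation of $A$, and to $A$ itself if it has rank $k$.
\end{itemize}
The difference comes from overfitting. At each crossing the minimizer has to rotate from a component of $A_0$ to a component of $A$. The amount by which it can overfit the sample varies during this rotation, at order $1/d$. Light tails turn this variation into a barrier, and heavy tails turn it into a well.

Other homotopies for matrix completion increase the rank~\cite{V} or vary a trace norm penalty~\cite{MMBS}. Much is also known about direct methods. Regularized formulations have no spurious local minima for exactly low-rank data~\cite{GLM}, and gradient descent converges from a small start for semidefinite targets~\cite{MF}. Stagewise methods remove the condition number from the sample size~\cite{JN}, and Riemannian methods with a multiscale initialization have nearly optimal sample complexity~\cite{CLY}. These results do not apply along~\eqref{eq:hom}, where the data have rank at least $2k$ and almost no gap. We do not improve their sample bounds. Our subject is the curve itself, for which we know of no earlier existence or nonexistence result under sparse sampling.

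The proof uses Lyapunov--Schmidt reduction~\cite{GS} and the leave-one-out technique~\cite{DC,MWCC}. The reduced problem turns out to be the Stoner--Wohlfarth model of magnetic hysteresis~\cite{SW}. The main new step is to control the odd part of the reduced function to accuracy $o(n^{-1/2})$, far below the size of the sampling error, by using a sign symmetry of the start.

\paragraph{Outline}
Section~\ref{s:main} states the main theorem. Section~\ref{s:local} constructs local models whose bounds do not depend on the condition number. Section~\ref{s:cross} analyzes a crossing and proves the theorem. Section~\ref{s:app} treats Gaussian test matrices and the number of continuation steps. Two technical lemmas are proved in the appendices.

\section{The homotopy with a random start}\label{s:main}

We use the normalized inner product $\ip xy=x^Ty/n$. The target is
\begin{equation}\label{eq:target}
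A=\sum_{l=1}^K\sigma_lu_lv_l^T,\qquad \sigma_1=1,\qquad 0<\sigma_{l+1}\le(1-\gamma)\sigma_l,
\end{equation}
where $k\le K\le n$ and $0<\gamma<1$. The families $(u_l)$ and $(v_l)$ are orthonormal for $\ip\cdot\cdot$, and their entries are at most $\mu$ in modulus. We write $A_k$ for the sum of the first $k$ terms. No lower bound on $\sigma_k$ is assumed.

Each entry belongs to $\Omega$ independently with probability $p$, and $d=np$. The start is
\begin{equation}\label{eq:start}
A_0=\sum_{l=1}^k\frac lk\,x_ly_l^T .
\end{equation}
The entries of the $x_l$ and $y_l$ are independent of each other and of $\Omega$. Their common law $\nu$ is symmetric and log-concave, with variance one.

Define the excess kurtoses $\kur(\nu)=\int t^4\,d\nu-3$ and $\kur(u)=\frac1n\sum_ru_r^4-3$. For $j=1,\dots,k$, put
\[
\kappa_j=2\kur(\nu)+\kur(u_j)+\kur(v_j),\qquad
h_j=\frac{(1-p)\kappa_j}{4d},\qquad
g_j=\frac{\ip{x_j}{u_j}+\ip{y_j}{v_j}}2 .
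\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $L\ge\max\{2,k,\mu,1/\gamma,\log n\}$. Assume that $d\ge L^C$ and that $|\kappa_j|\ge1/L$ for $j=1,\dots,k$. Then, outside an event of probability at most $d^{-1/20}$, the following alternative holds.
\begin{itemize}
\item[(i)] If $|g_j|+h_j>0$ for all $j$, there is a unique solution curve. It is real analytic and satisfies
\begin{equation}\label{eq:concl}
\Hess f(X(\lambda),\lambda)\succeq n^{-2}\,\mathrm{Id}\quad\text{on }[0,1],\qquad
\|X(1)-A_k\|_F\le d^{-1/4}\|A-A_k\|_2 .
\end{equation}
\item[(ii)] Otherwise there is no solution curve.
\end{itemize}
Moreover, with $\erfc(t)=\frac2{\sqrt\pi}\int_t^\infty e^{-s^2}ds$,
\begin{equation}\label{eq:law}
\Big|\,\mathbb P(\text{a solution curve exists})-\prod_{j:\,\kappa_j<0}\erfc\Big(\frac{(1-p)|\kappa_j|}{4p\sqrt n}\Big)\Big|\le2d^{-1/20}.
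\end{equation}
\end{theorem}

The decay condition in~\eqref{eq:target} makes the crossings occur one at a time. It allows full-rank matrices with exponentially decaying singular values, the type of spectrum that motivates continuation in~\cite{SK}. The condition on $\kappa_j$ excludes a borderline case, whose standard example is treated in Proposition~\ref{prop:gauss}. Note that (ii) rules out every continuous curve of critical points, including curves that pass through degenerate points or saddles.

\begin{corollary}\label{cor}
Let $L=\max\{2,k,\mu,1/\gamma,\log n\}$ and $d\ge L^C$.
\begin{itemize}
\item[(a)] If $\nu$ is the Laplace law, then for every target~\eqref{eq:target} a solution curve satisfying~\eqref{eq:concl} exists with probability at least $1-d^{-1/20}$.
\item[(b)] Let $\nu$ be Gaussian, let $k$ be fixed, and let $u_j,v_j$ have entries $\pm1$ for $j\le k$. If $n\to\infty$ and $p\sqrt n\to t\in[0,\infty]$, the probability that a solution curve exists tends to $\erfc(1/t)^k$.
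\end{itemize}
\end{corollary}

\begin{proof}
The Laplace law has $\kur(\nu)=3$, and $\kur(u)\ge-2$ whenever $\ip uu=1$. Hence $\kappa_j\ge2$ in (a), while $g_j\ne0$ almost surely. In (b) we have $\kappa_j=-4$.
\end{proof}

\section{Local models along the homotopy}\label{s:local}

\subsection{Conventions}

We set
\[
\eps=d^{-1/2},\qquad\delta=d^{-1/5},\qquad\zeta=d^{-1/7}n^{-1/2}.
\]
From now on, $a=O(b)$ and $a\lesssim b$ both mean $|a|\le L^cb$ for an absolute constant $c$. For matrices this is meant entrywise unless a norm is shown. The constant $C$ is chosen last, so that each factor $L^c$ is at most $d^{1/1000}$. An estimate holds \emph{with overwhelming probability} (w.o.p.) if, for any fixed $D$, it fails with probability at most $n^{-D}$ when $c$ and $C$ are large enough. One absolute value of $D$ suffices for the whole proof.

The terms of~\eqref{eq:target} with $l>k+10L\log n$ contribute $O(n^{-10}\lambda\sigma_k)$ to $B(\lambda)$. They remain part of the objective. We leave them out of all lists of vectors and expansions, whose error terms absorb them. This leaves $O(1)$ left vectors $x_l,u_l$ and $O(1)$ right vectors $y_l,v_l$. Since $\nu$ has exponential tails, truncation and Hoeffding's inequality show that w.o.p.
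\begin{equation}\label{eq:gram}
\text{all their entries are }O(1),\text{ and both Gram matrices are }I+O(n^{-1/2}).
\end{equation}
When we use the randomness of $\Omega$, we condition on a start satisfying~\eqref{eq:gram}.

Let $\omega_{rs}=1/p$ on $\Omega$ and $\omega_{rs}=0$ elsewhere. For fixed numbers $c_{rs}=O(1)$, the scalar and matrix Bernstein inequalities~\cite{T} give w.o.p.
\begin{equation}\label{eq:bern}
\frac1n\sum_s(\omega_{rs}-1)c_{rs}=O(\eps),\quad
\frac1{n^2}\sum_{r,s}(\omega_{rs}-1)c_{rs}=O\Big(\frac\eps{\sqrt n}\Big),\quad
\Big\|\Big(\frac{(\omega_{rs}-1)c_{rs}}n\Big)_{r,s}\Big\|_2=O(\eps).
\end{equation}
The first bound also holds for columns. In particular, all row and column sums of $\omega/n$ are at most $2$.

\subsection{Coordinates}

The matrix $B(\lambda)$ is a sum of terms $x_ly_l^T$ with \emph{weights} $(1-\lambda)l/k$ and terms $u_lv_l^T$ with weights $\lambda\sigma_l$. For $j\le k$, define the increasing function
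\[
\alpha_j(\lambda)=\frac{\lambda\sigma_j-(1-\lambda)j/k}{\lambda\sigma_j+(1-\lambda)j/k}
\]
and the window $W_j=\{|\alpha_j|\le\delta\}$. Consecutive weights of the same kind have ratio at most $1-1/L$. Hence the windows are disjoint, and $[0,1]$ is the union of consecutive closed intervals $I_0,W_1,I_1,\dots,W_k,I_k$. On each of them we define a scale $\tau$, matrices $P,Q$ of size $n\times k$ and a diagonal matrix $T$.

\paragraph{Outer model}
On $I_j$, let
\[
P=[u_1,\dots,u_j,x_{j+1},\dots,x_k],\qquad Q=[v_1,\dots,v_j,y_{j+1},\dots,y_k].
\]
Let $\tau$ be the smallest weight of these $k$ terms, and let $T_{ll}$ be $\tau$ divided by the weight of the $l$th one. Every other weight is at most $(1-\delta)\tau$.

\paragraph{Inner model}
On $W_j$ we use $\alpha=\alpha_j(\lambda)$ as the parameter and introduce an angle $\theta$. Let $\tau$ be the mean of the weights of $x_jy_j^T$ and $u_jv_j^T$, so that these weights are $(1-\alpha)\tau$ and $(1+\alpha)\tau$. Put
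\[
a_\theta=\cos\tfrac\theta2\,x_j+\sin\tfrac\theta2\,u_j,\qquad
a_\theta^\perp=-\sin\tfrac\theta2\,x_j+\cos\tfrac\theta2\,u_j,
\]
and define $b_\theta,b_\theta^\perp$ from $y_j,v_j$ in the same way. Take $P,Q$ as on $I_j$, with their $j$th columns replaced by $a_\theta$ and $b_\theta$. Let $T_{jj}=1$, and for $l\ne j$ let $T_{ll}$ again be $\tau$ divided by the weight.

\medskip
In both models, let $R=PT^{-1}Q^T-B(\lambda)/\tau$. For a pair $z=(\xi,\eta)$ of $n\times k$ matrices, put
\begin{equation}\label{eq:chart}
X=\tau(P+\xi T)T^{-1}(Q+\eta T)^T=B(\lambda)+\tau Y,\qquad
Y=R+\xi Q^T+P\eta^T+\xi T\eta^T.
\end{equation}
The large weights cancel in $R$, so $P,Q,T,R$ are all $O(1)$. This is why the condition number does not enter.

To remove the redundancy in~\eqref{eq:chart}, let $\ell(\xi)$ be the list of the $k^2$ entries of $P^T\xi/n$. In the inner model we append $\ell_0(\xi)=\ip{a_\theta^\perp}{\xi e_j}$ to it. Define
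\begin{equation}\label{eq:Phi}
\Phi(z)=\frac1{2n^2}\sum_{r,s}\omega_{rs}Y_{rs}^2+\frac12\ell^T\ell=\frac{f(X,\lambda)}{pn^2\tau^2}+\frac12\ell^T\ell .
\end{equation}
We write $\ip z{z'}=\tr(\xi^T\xi'+\eta^T\eta')/n$ and $\|z\|=\|z\|_F/\sqrt n$, and $\|z\|_\infty$ is the largest modulus of an entry. Let $G=n\,\partial\Phi/\partial z$ be the gradient for this inner product. The same objects with $\omega\equiv1$ are denoted by $\Phi_0$ and $G_0$.

In the inner model, the weights divided by $\tau$ are constant multiples of $1\pm\alpha$. Hence $\Phi$ extends holomorphically to complex $z,\theta,\alpha$. The \emph{admissible parameters} are $\lambda\in I_j$ in the outer model, and $|\operatorname{Im}\theta|\le\varrho$, $|\alpha|\le2\delta$ in the inner model. Here $\varrho=L^{-c}$ is fixed in the next proof. We put
\[
(\beta,m)=(\eps,\delta/2)\ \text{ in the outer model},\qquad(\beta,m)=(\delta,1/(4L))\ \text{ in the inner model}.
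\]

\subsection{Solution of the local models}

\begin{lemma}\label{lem:full}
For admissible parameters, $G_0(0)=O(\beta)$ and $\re\ip{G_0'(0)z}{\bar z}\ge m\|z\|^2$ for all $z$.
\end{lemma}

\begin{proof}
First take the outer model, or the inner model with $\theta$ real and $\alpha=0$. Then
\begin{equation}\label{eq:R}
R=-P_\perp NQ_\perp^T ,
\end{equation}
where $P_\perp,Q_\perp$ collect the remaining vectors and the diagonal matrix $N$ holds their weights divided by $\tau$. In the inner model the remaining vectors include $a_\theta^\perp,b_\theta^\perp$, with entry $1$ in $N$. By~\eqref{eq:gram}, $G_0(0)=(RQ,R^TP)/n=O(n^{-1/2})$.

For real $z$, put $a=P^T\xi/n$, $b=Q^T\eta/n$, $a'=P_\perp^T\xi/n$ and $b'=Q_\perp^T\eta/n$. Let $z_\perp$ consist of the parts of $\xi$ and $\eta$ orthogonal to all left and all right vectors, respectively. Up to $O(n^{-1/2})\|z\|^2$, the form $\ip{G_0'(0)z}z$ equals
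\[
\|z_\perp\|^2+\|a+b^T\|_F^2+\|a\|_F^2+\sum_{i,l}\big(a_{il}'^2+b_{il}'^2-2N_{ii}T_{ll}a'_{il}b'_{il}\big),
\]
plus $\ell_0^2$ in the inner model. In the outer model $0\le N_{ii}T_{ll}\le1-\delta$. In the inner model $0\le N_{ii}T_{ll}\le1-1/L$, except for one pair $(i,l)$, for which the product is $1$ and $a'_{il}=\ell_0$. Since $(s\pm t)^2+s^2\ge(s^2+t^2)/3$, the form is at least $(2m-O(n^{-1/2}))\|z\|^2$.

General inner parameters change $G_0(0)$ entrywise, and $G_0'(0)$ in operator norm, by $O(\varrho+\delta)$ relative to $(\re\theta,0)$. This gives the bound on $G_0'(0)$ when $\varrho=L^{-c}$ is small enough. Finally, \eqref{eq:R} and the bilinear relations~\eqref{eq:gram} persist for complex $\theta$ at $\alpha=0$. Hence $G_0(0)=O(n^{-1/2}+|\alpha|)$.
\end{proof}

Let $\Bx=\{z\text{ complex}:\|z\|_\infty\le\sqrt\beta\}$. In both models $\beta/m^2\lesssim d^{-1/10}$. Thus $\beta/m$ is smaller than $\sqrt\beta$, and $\sqrt\beta$ is smaller than $m$, each by a power of $d$.

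\begin{lemma}\label{lem:loo}
W.o.p.\ the following hold for all admissible parameters.
\begin{itemize}
\item[(i)] On $\Bx$ we have $\|G'(z)-G_0'(0)\|_2\lesssim\eps+\|z\|_\infty$.
\item[(ii)] $G$ has exactly one zero $z^*$ in $\Bx$. It satisfies $\|z^*\|_\infty\lesssim\beta/m$ and $\|z^*\|\le2\|G(0)\|/m$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{a:loo}. For real parameters, $\Phi$ is therefore $m/2$-strongly convex on the real part of $\Bx$, and $z^*$ is its minimizer there. In the inner model we define the \emph{reduced function}
\[
\Psi(\theta,\alpha)=\Phi(z^*(\theta,\alpha)),
\]
and we write $X(\theta,\alpha)$ for the matrix~\eqref{eq:chart} at $z^*$. The function $\Psi$ is $O(1)$, and it is holomorphic by the implicit function theorem. It is $2\pi$-periodic in $\theta$, because adding $2\pi$ is compensated by changing the signs of $\xi e_j$ and $\eta e_j$.

\begin{lemma}\label{lem:corr}
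On the event of Lemma~\ref{lem:loo}, the following hold for real parameters.
\begin{itemize}
\item[(i)] On each $I_j$, the point $z^*$ gives a continuous curve of critical points of $f$ with $\Hess f\succeq n^{-2}\,\mathrm{Id}$. On $I_0$ this curve starts at $A_0$.
\item[(ii)] On $W_j$, the map $(\theta,\alpha)\mapsto(X(\theta,\alpha),\lambda)$ is a local homeomorphism from $\{\Psi_\theta=0\}$ to $\{(X,\lambda):\lambda\in W_j,\ \grad f=0\}$. If $\Psi_\theta=0$ and $\Psi_{\theta\theta}\ge1/n$, then $\Hess f\succeq n^{-2}\,\mathrm{Id}$ at $X(\theta,\alpha)$.
\item[(iii)] The curve on $I_{j-1}$ ends at $X(\theta_-,-\delta)$, and the curve on $I_j$ starts at $X(\theta_+,\delta)$. Here $\theta_-=O(\delta)$ and $\theta_+=\pi+O(\delta)$ are critical points of $\Psi(\cdot,-\delta)$ and $\Psi(\cdot,\delta)$, respectively.
\end{itemize}
\end{lemma}

\begin{proof}
We claim that $(X,\ell)$ are local coordinates for $z$ in the outer model, and for $(z,\theta)$ in the inner model, whenever $z\in\Bx$ is real. The dimensions agree, so it suffices to show that $dX=0$ and $d\ell=0$ force the variation to vanish. Both factors in~\eqref{eq:chart} have full rank. With $F=P+\xi T$, the equation $dX=0$ therefore gives $dF=F\Gamma$ for a $k\times k$ matrix $\Gamma$. In the outer model, $d\ell=0$ gives $P^TF\Gamma=0$, so $\Gamma=0$. In the inner model, differentiating $P^T(F-P)/n$ gives $\Gamma=O(\sqrt\delta\,|d\theta|)$. Then $d\ell_0=(-\frac12+O(\sqrt\delta))d\theta$, so $d\theta=0$ and $\Gamma=0$. In both cases $d\xi=0$, and then $d\eta=0$.

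By~\eqref{eq:Phi}, the critical points of $\Phi$ in these variables are exactly the points with $\ell=0$ and $\grad f=0$. This proves the statements on critical points in (i) and (ii). At $\lambda=0$ we have $R=0$, so $z^*=0$ and $X=A_0$.

For the Hessian, lift a tangent vector $\dot X$ to $(\dot z,\dot\theta)$ with $d\ell=0$, and put $\dot z_1=\dot z-\dot\theta\,\partial_\theta z^*$. Then
\[
\frac{\Hess f[\dot X,\dot X]}{pn^2\tau^2}=\ip{G'(z^*)\dot z_1}{\dot z_1}+\Psi_{\theta\theta}\dot\theta^2,\qquad
\|\dot X\|_F\lesssim n\tau(\|\dot z_1\|+|\dot\theta|),
\]
where we used $\|\partial_\theta z^*\|\lesssim1$. In the outer model the terms with $\dot\theta$ are absent. The smallest eigenvalue is thus at least $L^{-c}p/n\ge n^{-2}$.

For (iii), take $\alpha=-\delta$ and write $P_\theta,Q_\theta$ for the inner matrices. The outer scale is $(1+\delta)\tau$. Hence the endpoint of the outer curve can be written as
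\[
X=\tau FM^T,\qquad F=P_0+\xi T,\qquad M=Q_0T^{-1}+\eta,\qquad \xi,\eta=O(\delta),
\]
with the inner $\tau$ and $T$. Replace $F$ by $F(I+\Gamma T)$ and $M$ by $M(I+\Gamma T)^{-T}$. At an angle $|\theta|\le\sqrt\delta$, the same matrix $X$ then has coordinates
\[
\xi'=\xi+F\Gamma-(P_\theta-P_0),\qquad
\eta'=\eta-MT\big((I+\Gamma T)^{-1}\Gamma\big)^T-(Q_\theta-Q_0).
\]
The linear equation $P_\theta^T\xi'=0$ has a solution $\Gamma=O(\delta+|\theta|)$, continuous in $\theta$. For this solution, $\ell_0(\xi')=-\sin\frac\theta2+O(\delta)$, which vanishes at some $\theta_-=O(\delta)$. Since $MT=O(1)$, the point $(\xi',\eta')$ is then $O(\delta)$ and lies in $\Bx$. It has $\ell=0$ and $\grad f=0$. So it equals $z^*(\theta_-,-\delta)$, and $\Psi_\theta(\theta_-,-\delta)=0$. The same argument centered at $\theta=\pi$ treats $\alpha=\delta$.
\end{proof}

\section{Continuation through a crossing}\label{s:cross}

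\subsection{Asymptotic expansion of the reduced function}

Fix a window $W_j$ and write $g=g_j$, $h=h_j$. Note that $g=O(n^{-1/2})$ and $h=O(1/d)$. Let $\Psi^{\rm e}$ and $\Psi^{\rm o}$ be the even and odd parts of $\Psi$ with respect to $\theta$.

\begin{lemma}\label{lem:exp}
With probability $1-O(d^{-1/10})$ there is a number $\alpha_0=O(|h|+n^{-1/2})$ such that, for real $\theta$ and $\alpha\in[-\delta,\delta]$,
\begin{align}
\Psi^{\rm e}(\theta,\alpha)&=c_1(\alpha)+(\alpha+\alpha_0)\cos\theta+\tfrac h2\cos^2\theta+O(\delta|\alpha|+\delta|h|+\zeta),\label{eq:even}\\
\Psi^{\rm o}(\theta,\alpha)&=-g\sin\theta+O(\zeta),\label{eq:odd}\\
\Psi_\alpha(\theta,\alpha)&=c_2(\alpha)+\cos\theta+O(\delta).\label{eq:da}
\end{align}
The functions $c_1,c_2$ do not depend on $\theta$. The error bounds also hold for the first four derivatives in $\theta$.
\end{lemma}

The proof is in Appendix~\ref{a:exp}. When $d$ is polylogarithmic, the error in~\eqref{eq:even} is much larger than $g$. The next proof shows that this is harmless because that error is even.

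\subsection{The crossing criterion}

\begin{lemma}\label{lem:cross}
Assume the conclusions of Lemmas~\ref{lem:loo} and~\ref{lem:exp}, and suppose that
\begin{equation}\label{eq:margin}
\min\big\{|g|,\ \big||g|+h\big|\big\}\ge d^{-1/10}n^{-1/2}.
\end{equation}
If $|g|+h>0$, the curves on $I_{j-1}$ and $I_j$ are joined over $W_j$ by a continuous curve of critical points with $\Hess f\succeq n^{-2}\,\mathrm{Id}$. If $|g|+h<0$, the curve on $I_{j-1}$ has no continuous extension by critical points to all of $W_j$.
\end{lemma}

\begin{proof}
Replacing $\theta$ by $-\theta$ if necessary, we may assume $g>0$. The right-hand side of~\eqref{eq:margin} dominates every term $O(\zeta)$. The derivative of $\Psi^{\rm e}$ vanishes at $0$ and $\pi$, so~\eqref{eq:odd} gives
\begin{equation}\label{eq:ends}
\Psi_\theta(0,\alpha)<0<\Psi_\theta(\pi,\alpha).
\end{equation}
At $\alpha=\pm\delta$ we have $\Psi=\mathrm{const}\pm\delta\cos\theta+O(\delta^2)$ in $C^2$. This function has exactly two critical points, one near $0$ and one near $\pi$. By~\eqref{eq:ends}, only its minimizer lies in $(0,\pi)$. This minimizer is the point $\theta_\pm$ of Lemma~\ref{lem:corr}(iii).

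Let $S=\Psi_\theta/\sin\theta$ on $(0,\pi)$. For any periodic function $E$ we have $(E'/\sin\theta)'\lesssim\|E\|_{C^2}/\sin^2\theta$. If $E$ is even, then $E'/\sin\theta$ extends evenly across $0$ and $\pi$, with $C^2$ norm $O(\|E\|_{C^4})$. In that case $(E'/\sin\theta)'\lesssim\|E\|_{C^4}\sin\theta$. Applying these facts to the errors in~\eqref{eq:even} and~\eqref{eq:odd}, we get
\begin{align*}
S&=-(\alpha+\alpha_0+h\cos\theta+g\cot\theta)+O(\delta|\alpha|+\delta|h|+\zeta/\sin\theta),\\
S_\theta&=h\sin\theta+g/\sin^2\theta+O\big(\delta(|\alpha|+|h|)\sin\theta+\zeta/\sin^2\theta\big).
\end{align*}
At a zero of $S$, the first line gives $|\alpha|\lesssim|h|+n^{-1/2}/\sin\theta$, and $\Psi_{\theta\theta}=S_\theta\sin\theta$. Therefore every critical point in $(0,\pi)$ satisfies
\begin{equation}\label{eq:key}
\Psi_{\theta\theta}\sin\theta=g+h\sin^3\theta+O(\delta|h|\sin^3\theta+\zeta).
\end{equation}

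Suppose that $g+h>0$. If $h\ge0$, the right-hand side of~\eqref{eq:key} is at least $g-O(\zeta)$. If $h<0$, then $\delta|h|\le\delta g\lesssim\zeta$, and it is at least $g+h-O(\zeta)$. So $\Psi_{\theta\theta}\ge1/n$ at every critical point in $(0,\pi)$. Together with~\eqref{eq:ends}, this shows that there is exactly one such point for each $\alpha$. It depends continuously on $\alpha$ and moves from $\theta_-$ to $\theta_+$. Lemma~\ref{lem:corr} gives the required curve.

Suppose that $g+h<0$ and that an extension exists. The set $\{\Psi_\theta=0\}\cap([0,\pi]\times[-\delta,\delta])$ is compact and avoids $\theta=0,\pi$. On this set the local homeomorphism of Lemma~\ref{lem:corr}(ii) is therefore a covering of its image, which is open and closed in the set of critical pairs. The extension lifts to a continuous function $\theta(\alpha)\in(0,\pi)$, which runs from $\theta_-$ to $\theta_+$.

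Let $\alpha^*$ be the first value at which $\theta(\alpha)=\pi/2$. At this point, \eqref{eq:key} gives
\[
\Psi_{\theta\theta}=g+h+O(\delta|g+h|+\zeta)<0,
\]
and~\eqref{eq:da} gives $\Psi_{\theta\alpha}=-1+O(\delta)<0$. By the implicit function theorem, $\theta'(\alpha^*)=-\Psi_{\theta\alpha}/\Psi_{\theta\theta}<0$. This is impossible, because $\theta(\alpha)<\pi/2$ for $\alpha<\alpha^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variables $\sqrt{2n}\,g_j$ are independent. Each is a sum of independent centered terms with total variance one. By the Berry--Esseen theorem, their distribution functions are within $O(n^{-1/2})$ of the standard normal one. Hence~\eqref{eq:margin} and the conclusions of Lemmas~\ref{lem:loo} and~\ref{lem:exp} hold for all $j$ with probability $1-O(d^{-1/10})$.

In case (i), Lemmas~\ref{lem:corr} and~\ref{lem:cross} give a solution curve with the stated Hessian bound. The implicit function theorem shows that it is analytic and unique. In case (ii), let $j$ be the first index with $|g_j|+h_j<0$. Any solution curve agrees with the nondegenerate curve constructed up to the end of $I_{j-1}$. By Lemma~\ref{lem:cross}, it cannot cross $W_j$.

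At $\lambda=1$ we have $\tau=\sigma_k$, $R=(A_k-A)/\sigma_k$ and $G_0(0)=0$. With $\sigma_{K+1}=0$, the entries of $R$ are $O(\sigma_{k+1}/\sigma_k)$. So $G(0)=O(\eps\sigma_{k+1}/\sigma_k)$ w.o.p.\ by~\eqref{eq:bern}. Lemma~\ref{lem:loo}(ii) now gives
\[
\|X(1)-A_k\|_F\lesssim n\sigma_k\|z^*\|\lesssim(\eps/\delta)\,n\sigma_{k+1}=d^{-3/10}\|A-A_k\|_2 ,
\]
which proves~\eqref{eq:concl}.

Finally, $\mathbb P(|g_j|+h_j>0)$ equals $1$ if $\kappa_j>0$, and it equals $\erfc(\sqrt n\,|h_j|)+O(n^{-1/2})$ if $\kappa_j<0$. Independence gives~\eqref{eq:law}.
\end{proof}

\section{Application to numerical continuation}\label{s:app}

\subsection{Gaussian test matrices}

Algorithms are often tested on matrices with Gaussian factors. With a Gaussian start this is the borderline case $\kappa_j\approx0$. The following result shows that, for large $d$, such tests do not reveal the breakdown in Corollary~\ref{cor}(b).

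\begin{proposition}\label{prop:gauss}
Let $\nu$ be Gaussian. In~\eqref{eq:target}, take $K=k$ and replace the $u_l,v_l$ by independent standard Gaussian vectors. If $d\ge\max\{2,k,1/\gamma,\log n\}^C$, then with probability at least $1-d^{-1/20}$ there is a solution curve of nondegenerate local minimizers with $X(1)=A$.
\end{proposition}

\begin{proof}
Section~\ref{s:local} uses only~\eqref{eq:gram}, which still holds w.o.p. Step~5 of Appendix~\ref{a:exp} shows that Lemma~\ref{lem:exp} holds with $h=0$. Given $u_j,v_j$, the variable $g_j$ is Gaussian, with variance at least $1/(4n)$ w.o.p. So~\eqref{eq:margin} holds with probability $1-O(d^{-1/10})$, and Lemma~\ref{lem:cross} joins all the outer curves. At $\lambda=1$ we have $R=0$, hence $X(1)=A$.
\end{proof}

\subsection{Number of continuation steps}

We consider the algorithm of~\cite{SK} in exact arithmetic. It uses classical prediction, which keeps the previous iterate, and the rank-$k$ truncation $\pi$ as retraction.

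\begin{proposition}\label{prop:steps}
There is an absolute constant $C'$ such that the following holds in case (i) of Theorem~\ref{thm:main}, outside the exceptional event. Given $0<\sigma\le\sigma_k$, let
\[
\lambda_0=0,\qquad\lambda_{i+1}=\min\{1,\ \lambda_i+n^{-C'}(1-\lambda_i+\sigma)\}.
\]
Starting from $A_0$, perform one Riemannian Newton iteration at each $\lambda_i$. Then $\lambda=1$ is reached after at most $\lceil n^{C'}\log(2/\sigma)\rceil$ steps, and further Newton iterations converge quadratically to $X(1)$.
\end{proposition}

\begin{proof}
The count follows from the geometric decrease of $1-\lambda_i+\sigma$. Let $t(\lambda)$ be the $k$th largest weight. It is $1$-Lipschitz and at least $(1-\lambda+\sigma)/(4k)$. Fix $\lambda$ and divide all matrices by $nt(\lambda)$. By~\eqref{eq:chart}, $X=X(\lambda)$ then has $k$th singular value at least $1/3$, and $\|X-B(\lambda)\|_F\lesssim1$.

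For $\|Z-X\|_F\le1/12$, the matrix $Z-\pi(Z)$ is an off-diagonal block of
\[
\frac1{2\pi i}\oint_{|s|=1/6}s\,(s-H)^{-1}ds,\qquad H=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}.
\]
So the derivatives of $\pi$ of any fixed positive order are bounded there by a power of $n$, regardless of $\|X\|$. The tangent space projection at $Z\in\Mk$ is $D\pi(Z)$. Hence the Riemannian gradient, the Riemannian Hessian and their derivatives obey bounds of the same kind.

By~\eqref{eq:concl}, the Newton map $\mathcal N$ is therefore defined within distance $n^{-c}$ of $X$, with second derivatives bounded by a power of $n$. It fixes $X$ and has zero derivative there. After increasing the absolute constant $c$, we obtain
\[
\|\mathcal N(Z)-X\|_F\le n^c\|Z-X\|_F^2\qquad\text{for }Z\in\Mk,\ \|Z-X\|_F\le n^{-c}.
\]
Differentiating $\grad f=0$ gives $\|X'(\lambda)\|_F\lesssim n^2/t(\lambda)$ in the same units. For large $C'$, one step thus moves $X(\lambda)$ by at most $n^{-c}/16$ and changes the unit by a factor of at most $2$. An error of at most $n^{-c}/16$ becomes at most $n^{-c}/4$ after the step, and at most $n^{-c}/16$ after the Newton iteration. Induction completes the proof.
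\end{proof}

\section{Conclusions}

For random starts and incoherent targets with geometrically decaying singular values, the existence of the solution curve is governed by the signs of the $k$ numbers $|g_j|+h_j$, provided no $\kappa_j$ is close to zero. A Gaussian start can require on the order of $n^{3/2}$ samples, although far fewer suffice for recovery by other methods. A Laplace start removes the obstruction at a sample size nearly linear in $n$, and it needs no knowledge of the singular vectors.

Several questions remain open. We have not optimized the exponents $C$ and $C'$, and our results do not reach constant oversampling rates or repeated singular values. They do not cover the start used in the experiments of~\cite{SK}, which is computed from the observed entries. Finally, when the curve breaks down, a trust-region corrector may still succeed by jumping to another branch. We have not analyzed such jumps.

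\appendix

\section{Proof of Lemma~\ref{lem:loo}}\label{a:loo}

We first fix the parameters. Write $P_r,Q_s,\xi_r,\eta_s$ for rows, regarded as column vectors. Apart from the contribution of $\ell$, the gradient is
\begin{equation}\label{eq:G}
G(z)_{\xi_r}=\frac1n\sum_s\omega_{rs}Y_{rs}(Q_s+T\eta_s),\qquad
G(z)_{\eta_s}=\frac1n\sum_r\omega_{rs}Y_{rs}(P_r+T\xi_r).
\end{equation}
The contribution of $\ell$ is linear in $\xi$, does not involve $\omega$, and has entries $O(\|z\|)$.

\medskip\noindent\emph{Result (i).}
The matrix $G'(z)-G'(0)$ has diagonal $k\times k$ blocks of size $O(\|z\|_\infty)$. Its $(\xi_r,\eta_s)$ and $(\eta_s,\xi_r)$ blocks have size $O(\|z\|_\infty\omega_{rs}/n)$, and all other blocks vanish. Its row and column sums, and hence its operator norm, are $O(\|z\|_\infty)$. The first and third bounds in~\eqref{eq:bern} give $\|G'(0)-G_0'(0)\|_2\lesssim\eps$. This proves (i). With Lemma~\ref{lem:full}, it shows that $G$ is $O(1)$-Lipschitz on $\Bx$ and that
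\begin{equation}\label{eq:mono}
\re\ip{G(z)-G(z')}{\overline{z-z'}}\ge\tfrac m2\|z-z'\|^2\qquad(z,z'\in\Bx).
\end{equation}
The same holds for $G_0$.

\medskip\noindent\emph{Result (ii).}
A continuous map on a compact convex set admits a solution of the associated variational inequality~\cite[Chapter~I]{KS}. So there is $z^*\in\Bx$ with
\begin{equation}\label{eq:vi}
\re\ip{G(z^*)}{\overline{z-z^*}}\ge0\qquad\text{for all }z\in\Bx.
\end{equation}
It is unique by~\eqref{eq:mono}. Taking $z=0$ gives $\|z^*\|\le2\|G(0)\|/m\lesssim\beta/m$. If $\tilde z$ solves~\eqref{eq:vi} for another map $\tilde G$, adding the two inequalities gives
\begin{equation}\label{eq:stab}
\|z^*-\tilde z\|_F\le\tfrac2m\|G(\tilde z)-\tilde G(\tilde z)\|_F.
\end{equation}

We show that $z^*$ is an interior point. Fix $r$, and let $\tilde G$ be obtained by replacing row $r$ of $\omega$ by ones. W.o.p.\ it also satisfies~\eqref{eq:mono}. Its solution $\tilde z$ is independent of row $r$ of $\Omega$. By~\eqref{eq:bern}, the $\xi_r$ component of $G(\tilde z)-\tilde G(\tilde z)$ is $O(\eps)$. The other $\xi$ components vanish. The $\eta_s$ components are $O(|\omega_{rs}-1|/n)$, and
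\[
n^{-2}\sum_s(\omega_{rs}-1)^2\le n^{-2}(2d/p^2+n)\le3\eps^2.
\]
Thus~\eqref{eq:stab} gives $\|z^*-\tilde z\|_F\lesssim\eps/m$. The maps $\tilde G$ and $G_0$ have the same $\xi_r$ component. Using the Lipschitz bounds for $G$ and $G_0$, we conclude that
\[
G(z^*)_{\xi_r}=G_0(z^*)_{\xi_r}+O(\eps/m).
\]
In the first formula of~\eqref{eq:G} with $\omega\equiv1$, the terms containing $\eta$ are $O(\|z\|)$ by the Cauchy--Schwarz inequality. Since $Q^TQ/n=I+O(n^{-1/2})$, it follows that
\[
G_0(z^*)_{\xi_r}=G_0(0)_{\xi_r}+\xi_r^*+O(\|z^*\|+n^{-1/2}).
\]
A union bound over all rows and columns gives $\|G(z^*)-z^*\|_\infty\lesssim\beta/m$.

If an entry of $z^*$ had modulus $\sqrt\beta$, replacing this entry by zero would violate~\eqref{eq:vi}, because $\beta/m$ is smaller than $\sqrt\beta$ by a power of $d$. So $z^*$ is interior. Hence $G(z^*)=0$ and $\|z^*\|_\infty\lesssim\beta/m$.

\medskip\noindent\emph{Uniformity.}
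The inner data are $O(1)$-Lipschitz in $(\theta,\alpha)$ and periodic in $\theta$. The outer data are determined by the diagonal entries of $T$ and $N$. These lie in $[0,1]$ and are monotone on each of at most two subintervals of $I_j$. In both cases the set of data has an $n^{-10}$-net of size polynomial in $n$. A union bound gives (i), (ii) and~\eqref{eq:bern} on the net. Since $\omega_{rs}\le n$, the bounds (i) and~\eqref{eq:bern} extend to all parameters. By~\eqref{eq:stab}, the solution of~\eqref{eq:vi} moves by at most $n^{-5}$ off the net. It therefore stays interior, and (ii) extends as well.\qed

\section{Proof of Lemma~\ref{lem:exp}}\label{a:exp}

We abbreviate $x,y,u,v$ for $x_j,y_j,u_j,v_j$. Estimates that hold w.o.p.\ are made uniform in $(\theta,\alpha)$ by the net of Appendix~\ref{a:loo}.

Bounds on derivatives will come from the following fact. Let $E$ be $2\pi$-periodic in one or two variables. Suppose it is holomorphic and bounded by $n$ where the imaginary parts are at most $\varrho$ in modulus. Then, for real arguments,
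\begin{equation}\label{eq:fourier}
\|E\|_{C^4}\lesssim\|E\|_{L^2}+n^{-10}.
\end{equation}
Indeed, the Fourier coefficient at frequency $q$ is at most $\min\{\|E\|_{L^2},ne^{-\varrho|q|}\}$. We use the first bound for the $O(1)$ frequencies with $|q|\le20\varrho^{-1}\log n$, and the second for the rest. Below, $\theta$ and $\alpha$ are real.

\medskip\noindent\emph{Step 1: the fully observed value.}
Let $M$ be the coefficient matrix of $R$ with respect to the left and right vectors, and let $I+E_U$ and $I+E_V$ be their Gram matrices. Then
\[
\Phi_0(0)=\tfrac12\|M\|_F^2+\tfrac12\tr(E_UMM^T)+\tfrac12\tr(E_VM^TM)+O(1/n).
\]
The block of $M$ belonging to the crossing pair is $qq^T-\operatorname{diag}(1-\alpha,1+\alpha)$, with $q=(\cos\frac\theta2,\sin\frac\theta2)^T$. The rest of $M$ is diagonal and independent of $\theta$. So $\frac12\|M\|_F^2$ equals $\alpha\cos\theta$ plus a function of $\alpha$. At $\alpha=0$, the crossing block of both $MM^T$ and $M^TM$ is
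\[
I-qq^T=\tfrac12\begin{pmatrix}1-\cos\theta&-\sin\theta\\-\sin\theta&1+\cos\theta\end{pmatrix}.
\]
Consequently, for some $\tilde\alpha=O(n^{-1/2})$ and some function $c(\alpha)$,
\begin{equation}\label{eq:Phi0}
\Phi_0(0)=c(\alpha)+(\alpha+\tilde\alpha)\cos\theta-g\sin\theta+O(|\alpha|n^{-1/2}+1/n).
\end{equation}
Since $\partial_\alpha M=O(1)$, the same computation gives $\partial_\alpha\Phi_0(0)=c'(\alpha)+\cos\theta+O(n^{-1/2})$.

\medskip\noindent\emph{Step 2: the derivative in $\alpha$.}
We use in turn $G(z^*)=0$, $\|z^*\|_\infty\lesssim\delta$ and~\eqref{eq:bern}:
\[
\Psi_\alpha=(\partial_\alpha\Phi)(z^*)=\partial_\alpha\Phi(0)+O(\delta)=\partial_\alpha\Phi_0(0)+O(\delta).
\]
With Step~1 and~\eqref{eq:fourier}, this proves~\eqref{eq:da}.

\medskip\noindent\emph{Step 3: the even part.}
Let $\alpha=0$ and $w=G(0)-G_0(0)$. Its rows are
\[
w_{\xi_r}=\frac1n\sum_s(\omega_{rs}-1)R_{rs}Q_s,\qquad w_{\eta_s}=\frac1n\sum_r(\omega_{rs}-1)R_{rs}P_r.
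\]
By~\eqref{eq:bern}, $\|w\|_\infty\lesssim\eps$, and the inner product of a column of $w$ with any left or right vector is $O(\eps n^{-1/2})$. Apart from the contribution of $\ell$, the $\xi$ component of $G_0'(0)z$ is $(\xi Q^TQ+P\eta^TQ+R\eta T)/n$, and the $\eta$ component is analogous. By~\eqref{eq:R}, it follows that $\|G_0'(0)w-w\|\lesssim\eps n^{-1/2}$.

Here $G_0(0)=O(n^{-1/2})$, so Lemma~\ref{lem:loo}(i) gives $\|G(-w)\|\lesssim\eps^2+n^{-1/2}$. By strong convexity, $\Psi=\Phi(-w)+O(\eps^4+1/n)$. Expanding $\Phi(-w)$ about $0$ with Lemma~\ref{lem:loo}(i), and applying~\eqref{eq:bern} to $\Phi(0)-\Phi_0(0)$, we find
\begin{equation}\label{eq:second}
\Psi(\theta,0)=\Phi_0(0)-\tfrac12\|w\|^2+O(\eps^3+\eps n^{-1/2}).
\end{equation}

The rows $w_{\xi_r}$ are independent of each other, as are the rows $w_{\eta_s}$, and each is $O(\eps)$ w.o.p. The variance of $\omega_{rs}$ is $(1-p)/p$. Truncation and Hoeffding's inequality give
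\[
\|w\|^2=\frac{1-p}d\cdot\frac1{n^2}\sum_{r,s}R_{rs}^2\big(|P_r|^2+|Q_s|^2\big)+O(\eps^2n^{-1/2}).
\]
In the rest of this step, products and squares of vectors are entrywise. By~\eqref{eq:R} and~\eqref{eq:gram},
\[
\frac1{n^2}\sum_{r,s}R_{rs}^2|P_r|^2=\sum_{i,l}N_{ii}^2\ip{(P_\perp e_i)^2}{(Pe_l)^2}+O(n^{-1/2}).
\]
For any left vector $a$ other than $x$ and $u$, we have $\ip{xu}{a^2}=O(n^{-1/2})$ w.o.p., because $x$ is centered and independent of $u$ and $a$. So the terms in which at most one factor depends on $\theta$ are affine in $\cos\theta$, with coefficients $O(1)$ and error $O(n^{-1/2})$.

For the remaining term we use $a_\theta a_\theta^\perp=\frac12\sin\theta\,(u^2-x^2)+\cos\theta\,xu$. Averaging its square, and using the symmetry of $\nu$, gives w.o.p.
\[
\ip{(a_\theta^\perp)^2}{a_\theta^2}=1+\tfrac14\big(\kur(\nu)+\kur(u)\big)\sin^2\theta+O(n^{-1/2}).
\]
The right vectors are treated in the same way. Therefore
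\[
-\tfrac12\|w\|^2=\mathrm{const}+\hat\alpha\cos\theta+\tfrac h2\cos^2\theta+O(\eps^2n^{-1/2}),\qquad\hat\alpha=O((1-p)/d).
\]
The assumption $|\kappa_j|\ge1/L$ gives $(1-p)/d\lesssim|h|$. Since $\eps^2=(1-p)/d+1/n$, the error in~\eqref{eq:second} is $O(\delta|h|+\zeta)$. With $\alpha_0=\tilde\alpha+\hat\alpha$, we obtain
\begin{equation}\label{eq:zero}
\Psi(\theta,0)=\mathrm{const}+\alpha_0\cos\theta+\tfrac h2\cos^2\theta-g\sin\theta+O(\delta|h|+\zeta).
\end{equation}
By~\eqref{eq:fourier}, this holds in $C^4$. Adding the integral of~\eqref{eq:da} from $0$ to $\alpha$ and taking even parts proves~\eqref{eq:even}.

\medskip\noindent\emph{Step 4: the odd part.}
For every realization of the start and of $\Omega$, define
\[
\Delta(\theta,\alpha)=\min_{z\in\Bx\text{ real}}\Phi(z)-\Phi_0(0).
\]
On the event of Lemma~\ref{lem:loo}, this equals $\Psi-\Phi_0(0)$. As a function of $(x,y)$, it is locally Lipschitz. Its gradient is bounded by a fixed polynomial in $n$ and the largest entry of the start vectors.

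The substitution $(x,y)\mapsto(-x,-y)$ leaves $B(\lambda)$ unchanged. It sends $a_\theta,b_\theta,a_\theta^\perp$ to $-a_{-\theta},-b_{-\theta},a_{-\theta}^\perp$. After changing the signs of $\xi e_j$ and $\eta e_j$, we see that it sends $\Delta(\theta,\alpha)$ to $\Delta(-\theta,\alpha)$. Hence the odd part $\Delta^{\rm o}$ has mean zero with respect to $(x,y)$, conditionally on everything else.

Where $\Delta$ is differentiable in $(x,y)$, its derivative is that of $\Phi(z)-\Phi_0(0)$ with $z$ frozen at a minimizer. The entry $x_r$ affects only row $r$ of $Y$. Thus w.o.p.
\[
n\,\partial_{x_r}\Delta=\frac1n\sum_s\omega_{rs}Y_{rs}\,\partial_{x_r}Y_{rs}-\frac1n\sum_sR_{rs}\,\partial_{x_r}R_{rs}+O(\delta^2),
\]
where the last term comes from $\ell$. Since $\|z^*\|_\infty\lesssim\delta$, replacing $Y$ by $R$ in the first sum costs $O(\delta)$. The remaining difference is $O(\eps)$ by~\eqref{eq:bern}. The same argument applies to $y$. So $|\nabla_{(x,y)}\Delta|^2\lesssim\delta^2/n$ w.o.p., and also in expectation because of the polynomial bound.

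A log-concave law on $\mathbb R$ with variance one satisfies the Poincar\'e inequality $\operatorname{Var}\phi\le12\,\mathbb E|\nabla\phi|^2$, and so do its products~\cite{Bo}. It follows that
\[
\mathbb E\,\Delta^{\rm o}(\theta,\alpha)^2\lesssim\delta^2/n\qquad\text{for all }\theta\text{ and }|\alpha|\le\delta.
\]
By Fubini's theorem and Markov's inequality, the function $(\theta,t)\mapsto\Delta^{\rm o}(\theta,\delta\cos t)$ has $L^2$ norm at most $\zeta$, except with probability $O(\delta^2/(n\zeta^2))=O(d^{-4/35})$. By~\eqref{eq:Phi0}, the function $\Psi^{\rm o}(\theta,\delta\cos t)+g\sin\theta$ then has $L^2$ norm $O(\zeta)$. It is holomorphic and $O(1)$ on the required strips, so~\eqref{eq:fourier} proves~\eqref{eq:odd}. This completes the proof of Lemma~\ref{lem:exp}.

\medskip\noindent\emph{Step 5: the setting of Proposition~\ref{prop:gauss}.}
Steps 1, 2 and 4 are unchanged, so it suffices to prove~\eqref{eq:zero} with $h=0$. At $\alpha=0$, the model with angle $\theta$ for $(x,u,y,v)$ is the model with angle $0$ for $(a_\theta,a_\theta^\perp,b_\theta,b_\theta^\perp)$. These two quadruples have the same Gaussian law. So $\Delta(\theta,0)-\Delta(0,0)$ has conditional mean zero with respect to $(x,u,y,v)$.

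The gradient bound of Step~4 holds equally for $u$ and $v$. The Poincar\'e and Markov inequalities show that this difference has $L^2$ norm at most $\zeta$, except with probability $O(d^{-4/35})$. Now~\eqref{eq:Phi0} and~\eqref{eq:fourier} give~\eqref{eq:zero} with $h=0$ and $\alpha_0=\tilde\alpha$.\qed

\end{document}
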